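# Tight Competitive Ratios for Decentralized Anti-windup PI-control in Linear Resource Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stable first-order agents whose saturated inputs are coupled linearly through an M-matrix. For constant disturbances, decentralized PI-control with anti-windup is known to reach an equilibrium that minimizes a suitably weighted 1-norm of the errors. We let the disturbance vary arbitrarily and integrate the same cost over time. The benchmark is a central planner who knows the future, but whose input range is smaller by a fraction $\varepsilon$. We show that the PI cost is at most $O(\kappa\Lambda/\varepsilon)$ times the planner's, plus an offset that vanishes at high gain. Here $\kappa$ is a condition number of the coupling and $\Lambda$ is the spread of the time constants. For $\varepsilon\le1/4$, no deterministic decentralized controller improves this order in the worst case over networks. For symmetric weighted coupling and equal time constants, the ratio is at most $2/\varepsilon-1$ at every network size, and no causal centralized controller gets below $2/\varepsilon-2$. On rings of $n$ agents with a fixed asymmetry, the best decentralized ratio instead grows linearly in $n$, while centralized feedback achieves $O(\log^2 n)$.

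## 1 Introduction

In this paper we ask how much performance is lost when agents that compete for a limited resource are controlled without communication, network model or forecast. In a district heating grid, for example, a building that opens its valve reduces the flow to the others. We use the model of Agner, Hansson, Kergus, Rantzer, Tarbouriech and Zaccarian [1],

$$\dot x=-Ax+Bv+w,\qquad v=\operatorname{sat}(u). \tag{1}$$

The vector $x$ holds the errors of the agents, $A$ is diagonal, $B$ is an M-matrix, and $w$ is a disturbance.

For constant $w$, it was shown in [1] that decentralized PI-controllers with anti-windup globally stabilize an equilibrium which minimizes a cost $\sum_i\gamma_i|x_i|$. In [2] this was extended to nonlinear couplings. Other equilibrium costs are minimized by the rank-one coordination of [3] and by the feedback $u=-B^\top x$ of [4]. Transients and time-varying disturbances are left open in [1]. They change the problem, because the agents then act as storage. A planner can heat buildings ahead of a cold spell, and a comparison of equilibria does not see this advantage.

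Dynamic guarantees are known in other settings. In [5], structured PI-controllers are shown to be $H_\infty$-optimal for a class of symmetric systems without input limits. Competitive ratios, which compare a controller with the optimum in hindsight, are studied in [6] for centralized linear-quadratic control. In [7] they are studied for networks with strongly convex costs, local communication and predictions. Under hard limits, a finite ratio typically requires that the controller has slightly more capacity than the benchmark, an idea due to [8]. The closest result of this kind is [9], where a single speed-limited server on a line has optimal ratio $\Theta(1/\varepsilon)$. To our knowledge, no such bounds are available for decentralized control of (1).

We prove a competitive bound for the controller of [1], on every network covered by the optimality theorem of [1] and for every disturbance. The bound needs a capacity margin $\varepsilon$, and it has an offset inversely proportional to the proportional gains. Its order is the best possible for decentralized control, in the worst case over networks. We then ask whether coordination helps, which at equilibrium it never does for this cost. On symmetric networks with equal time constants, coordination improves the ratio by at most one. On asymmetric rings, it reduces the ratio from linear to at most polylogarithmic in the number of agents.

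Section 2 defines the problem, Section 3 states the results, and Section 4 applies them to a heating model. Sections 5, 6 and 7 contain the proofs, and Section 8 concludes.

*Notation:* $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms and their induced matrix norms, and $\mathbf 1$ is the all-ones vector. Vector inequalities and absolute values are elementwise, and $t_+=\max(t,0)$. The function $\operatorname{sat}$ clips each element to $[-1,1]$, and $\operatorname{dz}(u)=u-\operatorname{sat}(u)$. The set $\operatorname{Sign}(y)$ consists of all $\sigma\in[-1,1]^n$ with $\sigma_iy_i=|y_i|$ for all $i$. For a scalar signal, $\|f\|_T=\int_0^T|f|\,dt$. Inputs are measurable, disturbances are locally integrable, and differential equations hold almost everywhere.

## 2 Problem Data and Considered Controllers

Given weights $\Gamma=\operatorname{diag}(\gamma_i)$ with $\gamma_i>0$, the cost of a trajectory of (1) is

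$$J_T(x)=\int_0^T\|\Gamma x(t)\|_1\,dt .$$

We keep the hypotheses of [1, Theorem 3] on the plant and the weights.

**Assumption 1.** $A=\operatorname{diag}(a_i)$ with $a_i>0$, $B$ is an M-matrix, and $\Gamma A^{-1}B$ is strictly diagonally column-dominant.

An M-matrix has non-positive off-diagonal elements and eigenvalues with positive real parts. Its diagonal is positive, its inverse is elementwise non-negative, and weights satisfying Assumption 1 always exist [10, Theorem 2.5.3]. We call the network *reciprocal* if $\Gamma A^{-1}B$ is symmetric. With $D=\operatorname{diag}(B_{i,i})$, define

$$\Lambda=\frac{\max_i a_i}{\min_i a_i},\qquad \kappa=\|B^{-1}D\|_\infty,\qquad K=\begin{cases}1&\text{for a reciprocal network,}\\ 2\kappa&\text{otherwise.}\end{cases}$$

The controller of [1] is

$$\dot z_i=x_i+s_i\operatorname{dz}(u_i),\qquad u_i=-p_ix_i-r_iz_i. \tag{2}$$

**Assumption 2.** The gains are positive and $|r_iz_i(0)|\le1$. For each $i$, either $p_is_i=1$, or $p_is_i<1$ and $r_i\le a_ip_i$.

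Every tuning allowed by the stability theorem of [1] satisfies these gain conditions. The gains enter our bounds through

$$\beta=\max_i\frac{2}{p_is_i}-1,\qquad \delta=\sum_{i=1}^n\frac{2\gamma_i}{p_i}.$$

Choosing $s_i=1/p_i$ gives $\beta=1$, and choosing $p_i$ large makes $\delta$ small.

The benchmark $J_T^\varepsilon(w)$ is the infimum of $J_T(x^*)$ over all solutions of

$$\dot x^*=-Ax^*+Bv^*+w^*,\qquad x^*(0)=x(0),\qquad \|v^*(t)\|_\infty\le1-\varepsilon, \tag{3}$$

with $w^*=w$. The input $v^*$ may depend on the model and on the whole future of $w$.

We compare (2) with general deterministic feedback. A *controller* maps locally absolutely continuous paths $x$ to inputs $v$ with values in $[-1,1]^n$. It is causal, meaning that $x$ on $[0,t]$ determines $v$ on $[0,t]$, and the closed loop must have a unique solution for each $w$. It is *decentralized* if each $v_i$ depends on the path $x_i$ alone. Controllers may be nonlinear, time-varying, and designed with full knowledge of $A$, $B$, $\Gamma$ and $\varepsilon$.

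**Definition 1.** Fix $\varepsilon\in(0,1)$ and $x(0)=0$. A class of controllers *achieves the ratio* $R\ge0$ if, for every $b>0$, it contains a controller such that

$$J_T(x)\le R\,J_T^\varepsilon(w)+bT\qquad\text{for all }T>0\text{ and all }w. \tag{4}$$

Let $R_{\rm cen}\le R_{\rm dec}\le R_{\rm PI}$ be the infima of the ratios achieved by all controllers, by decentralized controllers, and by the controllers (2) with $z(0)=0$.

## 3 Main Results

The first theorem compares the closed loop with any trajectory of (3), possibly driven by a different disturbance.

**Theorem 1 (Performance Bound).** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le1$. For all disturbances $w$ and $w^*$, every solution of (3) and every $T>0$, the closed loop (1)–(2) satisfies*

$$J_T(x)\le\beta\left[\Big(\frac{2K\Lambda}{\varepsilon}-1\Big)J_T(x^*)+\int_0^T\|\Gamma A^{-1}(w-w^*)\|_1dt+\frac{2K\Lambda}{\varepsilon}\,\delta T\right]. \tag{5}$$

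*In particular, for $\varepsilon<1$ we have $R_{\rm PI}\le 4\kappa\Lambda/\varepsilon-1$ on every network and $R_{\rm PI}\le2\Lambda/\varepsilon-1$ on every reciprocal network.*

**Remark 1.** Take $x(0)=0$, $x^*=0$ and $w^*=-Bv^*$. The integrand in (5) is then the equilibrium cost of the input $v^*(t)$ under the frozen disturbance $w(t)$. When $p_is_i=1$, it enters with coefficient one. Up to the margin and the offset, this special case extends the equilibrium optimality of [1] to arbitrary $w(t)$.

The next theorem shows that the margin cannot be removed, whatever the control architecture.

**Theorem 2 (Comparison with Centralized Control).** *Let Assumption 1 hold and let $0<\varepsilon<1$. Then $R_{\rm cen}\ge2/\varepsilon-2$. Hence every reciprocal network with $\Lambda=1$ satisfies*

$$\frac2\varepsilon-2\;\le\;R_{\rm cen}\;\le\;R_{\rm dec}\;\le\;R_{\rm PI}\;\le\;\frac2\varepsilon-1 .$$

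These bounds hold for each such network, regardless of its size, graph or conditioning. On other networks, Theorem 1 has the additional factors $\kappa$ and $\Lambda$. In the worst case, no decentralized design avoids them.

**Theorem 3 (Optimality among Decentralized Controllers).** *Let $0<\varepsilon\le1/4$ and $\Lambda\ge1$.*

*(i) For every integer $\kappa\ge3$, some network satisfying Assumption 1 with parameters $\kappa$ and $\Lambda$ has $R_{\rm dec}\ge\kappa\Lambda/(192\,\varepsilon)$.*

*(ii) Some reciprocal network satisfying Assumption 1 with parameter $\Lambda$ has $R_{\rm dec}\ge\Lambda/(768\,\varepsilon)$.*

Finally, we show that asymmetry alone can make coordination valuable. Let $S$ be the cyclic shift on $n\ge3$ agents, $(Sy)_i=y_{i-1}$. Consider the ring

$$A=\Gamma=I,\qquad B=(1+\lambda\omega)I-\lambda S-\omega S^\top,\qquad \lambda=1-\frac1n,\qquad0\le\omega\le\lambda. \tag{6}$$

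All row and column sums equal $(1-\lambda)(1-\omega)>0$, so Assumption 1 holds. The ring is reciprocal exactly when $\omega=\lambda$.

**Theorem 4 (Price of Decentralization).** *For the ring (6) and $0<\varepsilon<1$,*

$$\frac{(1-\omega)(1-\varepsilon)^2\,n}{256\,\varepsilon}\le R_{\rm dec}\le R_{\rm PI}\le\frac{8n}{(1-\omega)\,\varepsilon},\qquad\text{while}\qquad R_{\rm cen}\le\frac{8(2+\ln n)^2}{\varepsilon}.$$

For fixed $\omega<1$ and $\varepsilon$, the quotient $R_{\rm dec}/R_{\rm cen}$ therefore grows at least like $n/\log^2n$. On the same rings, decentralized PI-control is exactly optimal at equilibrium [1].

Theorem 1 has two further consequences. The first concerns a planner with the full input range, and the second concerns agents with additional states.

**Corollary 1 (Equal Capacities).** *Let Assumptions 1 and 2 hold. Put $M=\max_{\|v\|_\infty\le1}\|\Gamma A^{-1}Bv\|_1$ and $j=J_T^0(w)/T+\delta$. If $2K\Lambda j\le M$, then*

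$$J_T(x)/T\le2\beta\sqrt{2K\Lambda Mj}.$$

**Corollary 2 (Additional Dynamics).** *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1$, and let $w^*=w$. Add terms $N(x)$ and $N(x^*)$ to the right-hand sides of (1) and (3). Suppose that the operator $N$ satisfies*

$$\int_0^T\|\Gamma A^{-1}(N(x)-N(x^*))\|_1dt\le\nu J_T(x-x^*)$$

*with $0\le\nu<1/\beta$. Then solutions of the modified systems satisfy*

$$J_T(x)\le\frac{\beta}{1-\beta\nu}\cdot\frac{2K\Lambda}{\varepsilon}\,\big(J_T(x^*)+\delta T\big).$$

## 4 Example

The heating network in [1, Section 4] has ten identical buildings. Its coupling is proportional to the matrix with diagonal elements $12$ and off-diagonal elements $-0.15\min(i,j)$. This matrix is symmetric, and the off-diagonal magnitudes in each column sum to at most $6.75$. With $\Gamma=I$, the network is therefore reciprocal and $\Lambda=1$.

Against a planner restricted to 80% of the input range, Theorem 2 gives

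$$8\le R_{\rm cen}\le R_{\rm PI}\le9.$$

With $p_i=p$ and $s_i=1/p$, the offset in (5) amounts to an average error of $20/p$ degrees per building. The estimate is thus informative only for gains well above the value $p=2.5$ simulated in [1].

One can also give each building a wall temperature $\bar x_i$ with $\dot{\bar x}_i=l_i(x_i-\bar x_i)$, $l_i>0$, and add $k_i\bar x_i$ to $\dot x_i$, where $0\le k_i<a_i$. The wall filter has $L^1$-gain one. For $p_is_i=1$, Corollary 2 then applies with $\nu=\max_ik_i/a_i$, whatever the wall time constants are.

## 5 Proof of the Performance Bound

We first normalize. Multiply $x_i,z_i,w_i,x_i^*,w_i^*,s_i$ and row $i$ of $B$ by $\gamma_i/a_i$, divide $p_i$ and $r_i$ by the same number, and replace $\Gamma$ by $A$. This preserves the form of (1)–(3), Assumption 2 and every term of (5). In this section we may therefore assume that $\Gamma=A$, that $B$ is strictly column-dominant, and that $B$ is symmetric in the reciprocal case.

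The proof bounds the cost of an ideal relay network with equal time constants by a storage function. A 1-norm contraction then transfers the bound to (1)–(2).

**Definition 2.** A *storage function* for $B$ with constant $K\ge1$ is a convex function $\Phi:\mathbb R^n\to[0,\infty)$ with $\Phi(0)=0$ that has, at every $e$, a subgradient $\mu$ such that

$$(B^\top\mu)_i=k_ie_i,\qquad0\le k_i\le K,\qquad\sum_ik_i|e_i|\ge\|e\|_1 . \tag{7}$$

If $B$ is symmetric and positive definite, then $\frac12e^\top B^{-1}e$ is a storage function with constant $1$. This covers reciprocal networks. Without symmetry, we integrate the optimal equilibrium cost over all sizes of the input box. The construction is related to the Lyapunov functions that are built from fluid paths of reflected processes in [11].

**Lemma 1.** *A strictly column-dominant M-matrix has $\kappa\ge1$ and admits a storage function with constant $2\kappa$.*

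**Proof.** Let $\xi=B^{-1}D\mathbf 1/\kappa$. Since $B^{-1}\ge0$, we have $0<\xi\le\mathbf 1$. Moreover $B_{i,i}/\kappa=(B\xi)_i\le B_{i,i}$, so $\kappa\ge1$. Define

$$\phi(e,h)=\min_{|v|\le h\xi}\|e-Bv\|_1,\qquad\Phi(e)=\int_0^\infty\phi(e,h)\,dh .$$

The function $\phi$ is convex in $e$ and vanishes when $h\xi\ge|B^{-1}e|$. Thus $\Phi$ is finite, convex, non-negative and zero at the origin. By the minimax theorem,

$$\phi(e,h)=\max_{\|\mu\|_\infty\le1}\Big(\mu^\top e-h\sum_i\xi_i|(B^\top\mu)_i|\Big). \tag{8}$$

The sign patterns of $B^\top\mu$ divide the cube into finitely many polytopes, and the objective is linear on each. The maximum is therefore attained in a fixed finite list of vertices. Fix $e$, let $\mu(h)$ be the first maximizer in this list, and put $g(h)=B^\top\mu(h)$. These functions are piecewise constant, and $\mu(h)$ is a subgradient of $\phi(\cdot,h)$ at $e$.

Let $h>0$, let $v$ attain the minimum defining $\phi(e,h)$, and put $y=e-Bv$. Then

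$$\phi(e,h)=\|y\|_1\ge\mu(h)^\top e-g(h)^\top v\ge\mu(h)^\top e-h\sum_i\xi_i|g_i(h)|=\phi(e,h).$$

Equality holds throughout, so $g_i(h)>0$ implies $v_i=h\xi_i$. This in turn implies $y_i\ge0$. Otherwise, lowering $v_i$ by a small $t>0$ would lower $\|y\|_1$ by at least $t(B_{i,i}-\sum_{j\ne i}|B_{j,i}|)>0$. Since the off-diagonal elements of $B$ are non-positive, we obtain

$$g_i(h)>0\quad\Longrightarrow\quad e_i\ge(Bv)_i\ge h(B\xi)_i=hB_{i,i}/\kappa .$$

In the same way, $g_i(h)<0$ implies $e_i\le-hB_{i,i}/\kappa$.

Thus $g_i(h)$ is zero or has the sign of $e_i$, and it is zero for $h>\kappa|e_i|/B_{i,i}$. Column dominance gives $|g_i(h)|\le2B_{i,i}$. Since $B$ is invertible, $\mu(h)=0$ for large $h$. Hence $\mu=\int_0^\infty\mu(h)\,dh$ is a subgradient of $\Phi$ at $e$, and $(B^\top\mu)_i=k_ie_i$ with $0\le k_i\le2\kappa$.

Finally, (8) shows that $\phi(e,\cdot)$ is piecewise linear with slope $-\sum_i\xi_i|g_i(h)|$. It decreases from $\|e\|_1$ to $0$, so

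$$\|e\|_1=\sum_i\xi_i\int_0^\infty|g_i(h)|\,dh=\sum_i\xi_ik_i|e_i|\le\sum_ik_i|e_i|.\qquad\blacksquare$$

**Lemma 2.** *Let $B$ be any matrix that has a storage function with constant $K$. Let $\alpha\ge0$, $0<\varepsilon\le1$ and $\|v^*(t)\|_\infty\le1-\varepsilon$, and let $m$ be integrable. If*

$$\dot e=-\alpha e+B(\tilde v-v^*),\qquad e(0)=0,\qquad\tilde v\in-\operatorname{Sign}(\tilde y),\qquad\tilde y=e+m, \tag{9}$$

*then $\int_0^T\|\tilde y\|_1dt\le(2K/\varepsilon-1)\int_0^T\|m\|_1dt$.*

**Proof.** Put $\Delta=\tilde v-v^*$. Then $\tilde y_i\Delta_i\le-\varepsilon|\tilde y_i|$ and $|\Delta_i|\le2-\varepsilon$. The quantity $\eta_i=|\tilde y_i|+|m_i|-|e_i|$ lies in $[0,2|m_i|]$, and

$$e_i\Delta_i\le-\varepsilon|\tilde y_i|+(2-\varepsilon)|m_i|=-\varepsilon|e_i|+\big(2|m_i|-\varepsilon\eta_i\big).$$

The last bracket is non-negative.

The function $\Phi(e(t))$ is absolutely continuous. Take a time $t>0$ at which both it and $e$ are differentiable, and let $\mu$ be the subgradient at $e(t)$ from (7). The function $\Phi(e(\cdot))-\mu^\top e(\cdot)$ has a minimum at $t$, so $\frac{d}{dt}\Phi(e)=\mu^\top\dot e$. Convexity gives $\mu^\top e\ge\Phi(e)\ge0$. Using (7) and then $K\ge1$,

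$$\begin{aligned}\frac{d}{dt}\Phi(e)\le\sum_ik_ie_i\Delta_i&\le-\varepsilon\|e\|_1+K\sum_i\big(2|m_i|-\varepsilon\eta_i\big)\\&\le2K\|m\|_1-\varepsilon\big(\|\tilde y\|_1+\|m\|_1\big).\end{aligned}$$

Integrate, and use $\Phi(e(T))\ge0=\Phi(e(0))$. $\blacksquare$

The next lemma writes the PI-controller as a perturbed relay. Its proof is in the appendix.

**Lemma 3.** *Let Assumption 2 hold. Put $c_i=r_i/p_i$, $\theta_i=1-p_is_i$ and $y_i=-\operatorname{dz}(u_i)/p_i$. Then $v\in-\operatorname{Sign}(y)$ and $x=y-q+\rho$, where $\rho$ is continuous, $|\rho_i|\le2/p_i$, and*

$$\dot q_i=c_i(\theta_iy_i-q_i),\qquad q_i(0)=0,\qquad\|q_i\|_T\le\theta_i\|y_i\|_T .$$

**Proof of Theorem 1.** Take $y,q,\rho$ from Lemma 3, and set $\alpha=\max_ia_i$, $m=x^*-\rho$ and $d=w-w^*$.

The right-hand side of the inclusion (9) has non-empty compact convex values. It is upper semicontinuous in $e$, measurable in $t$, and of linear growth. Such an inclusion has a solution on $[0,T]$ [12, §7]. Fix one, and define

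$$f=y-\tilde y=x-x^*+q-e.$$

This function is absolutely continuous, $f(0)=0$, and

$$\dot f_i=-a_if_i+(a_i-c_i)q_i+c_i\theta_iy_i+(\alpha-a_i)e_i+d_i+\big(B(v-\tilde v)\big)_i . \tag{10}$$

We handle the coupling term by a sign argument like that of [2, Lemma 1]. Let $\sigma_i=\operatorname{sign}(f_i)$ if $f_i\neq0$, and $\sigma_i=-\operatorname{sign}(v_i-\tilde v_i)$ otherwise. Since $\dot f_i=0$ almost everywhere on $\{f_i=0\}$, we have $\frac{d}{dt}\|f\|_1=\sigma^\top\dot f$ almost everywhere. Monotonicity of $\operatorname{Sign}$ gives $\sigma_i(v_i-\tilde v_i)=-|v_i-\tilde v_i|$ for all $i$. Therefore

$$\sigma^\top B(v-\tilde v)\le-\sum_j\Big(B_{j,j}-\sum_{i\ne j}|B_{i,j}|\Big)|v_j-\tilde v_j|\le0 .$$

By Assumption 2, either $\theta_i=0$ and $q_i=0$, or $c_i\le a_i$. In both cases,

$$|a_i-c_i|\,\|q_i\|_T+c_i\theta_i\|y_i\|_T\le a_i\theta_i\|y_i\|_T.$$

Multiplying (10) by $\sigma_i$, summing and integrating now gives

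$$\sum_ia_i\|f_i\|_T\le\sum_i\Big(a_i\theta_i\|y_i\|_T+(\alpha-a_i)\|e_i\|_T+\|d_i\|_T\Big).$$

Insert $|f_i|\ge|y_i|-|\tilde y_i|$ and $|e_i|\le|\tilde y_i|+|m_i|$, and then apply Lemma 2:

$$\begin{aligned}\sum_ia_i(1-\theta_i)\|y_i\|_T&\le\sum_i\Big(\alpha\|\tilde y_i\|_T+(\alpha-a_i)\|m_i\|_T+\|d_i\|_T\Big)\\&\le\sum_i\Big(\frac{2K\alpha}{\varepsilon}-a_i\Big)\|m_i\|_T+\sum_i\|d_i\|_T\\&\le\Big(\frac{2K\Lambda}{\varepsilon}-1\Big)\big(J_T(x^*)+\delta T\big)+\sum_i\|d_i\|_T .\end{aligned}$$

Lemma 3 also gives $J_T(x)\le\sum_ia_i(1+\theta_i)\|y_i\|_T+\delta T$. Since $1+\theta_i\le\beta(1-\theta_i)$ and $\beta\ge1$, this proves (5). The bounds on $R_{\rm PI}$ follow with $w^*=w$, $s_i=1/p_i$ and $p_i$ large. $\blacksquare$

**Proof of Corollary 1.** Let $x^*$ be the response to $w$ and to any input $v^\dagger$ with values in $[-1,1]^n$. Then $x^*$ solves (3) with $v^*=(1-\varepsilon)v^\dagger$ and $w^*=w+\varepsilon Bv^\dagger$. Taking the infimum over $v^\dagger$ in (5) gives $J_T(x)/T\le\beta(2K\Lambda j/\varepsilon+\varepsilon M)$. Choose $\varepsilon=\sqrt{2K\Lambda j/M}$. $\blacksquare$

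**Proof of Corollary 2.** Apply (5) to the disturbances $w+N(x)$ and $w+N(x^*)$. Bound the integral by $\nu J_T(x)+\nu J_T(x^*)$, use $\nu<1$, and solve for $J_T(x)$. $\blacksquare$

## 6 Proof of Competitive Optimality

All our lower bounds come from one construction. The disturbance keeps the measurement of agent $i$ unchanged until a time $t_i$, while the planner prepares. The difference between the two trajectories at agent $i$ is charged to the planner before $t_i$ and to the controller afterwards. With a common time for all agents, this is the type of argument used in [9]. Decentralized control allows the times to differ.

Throughout, $\ell=1-\varepsilon$.

**Lemma 4.** *Suppose that decentralized controllers achieve the ratio $R$. Let $t_1,\dots,t_n\in[0,T]$, $\hat v\in[-\ell,\ell]^n$ and $v^*:[0,T]\to[-\ell,\ell]^n$. Then there is an input $v:[0,T]\to[-1,1]^n$, with $v_i=\hat v_i$ on $[0,t_i]$, such that $e(t)=B\int_0^t(v-v^*)$ satisfies*

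$$\sum_i\gamma_i\int_{t_i}^T|e_i|\,dt\;\le\;R\sum_i\gamma_i\int_0^{t_i}|e_i|\,dt. \tag{11}$$

*If all $t_i$ are equal, the same holds when $R$ is achieved by the class of all controllers.*

**Proof.** Let $0<\tau<1$, and take a controller $\mathcal K$ satisfying (4) with $b=\tau^3$. All estimates are on $[0,\tau T]$, with constants independent of $\tau$ and $\mathcal K$.

Let $(x^0,v^0)$ be the closed-loop response to the constant disturbance $-B\hat v$. The benchmark cost is zero, so $J_{\tau T}(x^0)\le T\tau^4$. The path $x^0$ starts at zero and has Lipschitz constant $O(1)$, so $x^0=O(\tau^2)$. Integrating (1) then gives

$$\int_0^t(v^0-\hat v)=O(\tau^2). \tag{12}$$

Let $\chi_i$ equal $0$ up to time $\tau t_i$, rise linearly to $1$ during a time $\tau^2$, and then stay at $1$. Extend $v^*$ by zero, set $E(t)=0$ for $t\le0$, and define

$$\begin{aligned}x_i(t)&=(1-\chi_i(t))\,x_i^0(t)+\chi_i(t)\,E_i(t-\tau^2),\\ v^\tau&=\mathcal K(x),\\ \dot E(t)&=-AE(t)+B\big(v^\tau(t)-v^*(t/\tau)\big).\end{aligned}$$

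By causality, these equations determine $x$, $v^\tau$ and $E$ successively on intervals of length $\tau^2$. Put $w=\dot x+Ax-Bv^\tau$. Then $x$ is the closed-loop response to $w$, and $x^*=x-E$ solves (3) with $w^*=w$ and input $v^*(t/\tau)$.

On $[0,\tau t_i]$ we have $x_i=x_i^0$, and hence $v_i^\tau=v_i^0$. This is the only step that uses decentralization, and it holds for any controller when all $t_i$ are equal.

The path $E$ has size $O(\tau)$ and Lipschitz constant $O(1)$. Before time $\tau t_i$, we have $x_i^*=-E_i+O(\tau^2)$. After time $\tau t_i+\tau^2$, we have $x_i^*=O(\tau^2)$ and $x_i=E_i+O(\tau^2)$. The interval in between contributes $O(\tau^3)$ to each integral. Thus (4) gives

$$\sum_i\gamma_i\int_{\tau t_i}^{\tau T}|E_i|\,dt\le R\sum_i\gamma_i\int_0^{\tau t_i}|E_i|\,dt+O(\tau^3). \tag{13}$$

The functions $V^\tau(t)=\tau^{-1}\int_0^{\tau t}v^\tau$ have 1-Lipschitz components on $[0,T]$. Along a sequence $\tau\to0$, they converge uniformly to $\int_0^tv$ for some $v$ with values in $[-1,1]^n$. By (12), $v_i=\hat v_i$ on $[0,t_i]$. Moreover,

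$$E(\tau t)/\tau=B\Big(V^\tau(t)-\int_0^tv^*\Big)+O(\tau)\longrightarrow e(t)$$

uniformly. Dividing (13) by $\tau^2$ and passing to the limit proves (11). $\blacksquare$

In each application, $R$ is an achieved ratio and $T$ is sufficiently large. We use the following fact: if a function starts at or above $L\ge0$ and has slope at least $-c$, with $c>0$, then its integral over the next $L/c$ time units is at least $L^2/(2c)$.

**Proof of Theorem 2.** Let $\sigma$ maximize $\|\Gamma B\sigma\|_1$ over $[-1,1]^n$, and call the maximum $C$. Apply Lemma 4 with $t_i=1$, $\hat v=-\ell\sigma$ and $v^*=\ell\sigma$. On $[0,1]$ we have $e=-2\ell tB\sigma$, so the right-hand side of (11) equals $R\ell C$. For $t\ge1$,

$$\|\Gamma e(t)\|_1=\Big\|\ell(1+t)\Gamma B\sigma-\int_1^t\Gamma Bv\Big\|_1\ge C\big(2\ell-\varepsilon(t-1)\big).$$

The left-hand side of (11) is therefore at least $2\ell^2C/\varepsilon$. Hence $R\ge2\ell/\varepsilon=2/\varepsilon-2$. The upper bound comes from Theorem 1. $\blacksquare$

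**Proof of Theorem 3.** (i) Take $n=\kappa$ agents in a chain, with $B_{i,i}=1$, $B_{i,i-1}=-1$ and all other elements zero. Let $a_i=1$ for $i<n$, $a_n=\Lambda$ and $\gamma_i=(2-i/n)a_i$. Assumption 1 holds because $2-i/n$ is strictly decreasing. The matrix $B^{-1}$ is the lower triangular matrix of ones, so $\|B^{-1}D\|_\infty=n$.

Put $L=(n-2)/2\ge n/6$. Choose $\hat v=0$, $t_i=i-1$ for $i<n$, and $t_n=L$. Let $v_n^*=-\ell$ at all times. For $i<n$, let $v_i^*=-\ell$ on $[0,L]$ and $v_i^*=\ell$ afterwards.

For $1<i<n$ we have $\dot e_i=v_i-v_{i-1}$, and thus $|e_i(t)|\le(t-t_i+1)_+$ on $[0,t_i]$. Also $t_1=0$, and $e_n=0$ on $[0,L]$. The right-hand side of (11) is therefore at most $R(n-2)=2RL$.

After time $L$ we have $\dot e_n=v_n-v_{n-1}+2\ell$. This is at least $1-2\varepsilon\ge1/2$ until $t_{n-1}=2L$, and at least $-2\varepsilon$ later. The left-hand side of (11) is therefore at least $\Lambda L^2/(16\varepsilon)$. Hence

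$$R\ge\frac{\Lambda L}{32\,\varepsilon}\ge\frac{\kappa\Lambda}{192\,\varepsilon}.$$

(ii) Take $n=2$, $A=\Gamma=\operatorname{diag}(1,\Lambda)$, $B_{1,1}=B_{2,2}=1$ and $B_{1,2}=B_{2,1}=-1/2$. Choose $\hat v=0$, $t_1=2$ and $t_2=1$. Let $v^*=-\ell(1,\tfrac12)^\top$ on $[0,1]$ and $v^*=\ell(1,-1)^\top$ afterwards.

Then $e_2=0$ on $[0,1]$ and $|\dot e_1|\le2$ on $[0,2]$, so the right-hand side of (11) is at most $4R$. After time $1$ we have $\dot e_2=v_2-v_1/2+3\ell/2$. This is at least $1/8$ until time $2$, and at least $-3\varepsilon/2$ later. The left-hand side is therefore at least $\Lambda/(192\varepsilon)$, which gives $R\ge\Lambda/(768\varepsilon)$. $\blacksquare$

## 7 Proof of the Price of Decentralization

On the ring, each agent can be delayed at little cost to the planner, and the asymmetry makes the delays accumulate. The effect resembles disturbance growth in vehicle strings [13]. A centralized controller avoids it by feeding back a combination of the errors that makes the coupling symmetric. The following lemma, proved in the appendix, supplies this combination.

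**Lemma 5.** *For the ring (6), there is a real invertible matrix $H$ such that $HB$ is symmetric positive definite and $\|H\|_1,\|H^{-1}\|_1\le4+2\ln n$.*

**Proof of Theorem 4.** The row sums of $B$ give $\kappa=(1+\lambda\omega)n/(1-\omega)\le2n/(1-\omega)$. The bound on $R_{\rm PI}$ thus follows from Theorem 1.

*Centralized upper bound.* Use $v=-\operatorname{sat}(pHx)$, and let $x^*$ solve (3) with $w^*=w$. Put $e=H(x-x^*)$ and $m=Hx^*+v/p$. Then

$$\dot e=-e+HB(v-v^*),\qquad e+m=Hx+v/p=\operatorname{dz}(pHx)/p .$$

In particular $v\in-\operatorname{Sign}(e+m)$. Lemma 2, applied to $HB$ with constant $1$, gives

$$\int_0^T\|Hx\|_1dt\le\frac2\varepsilon\int_0^T\|Hx^*\|_1dt+\frac{2nT}{\varepsilon p}.$$

Taking $p$ large shows that $R_{\rm cen}\le2\|H\|_1\|H^{-1}\|_1/\varepsilon$, and Lemma 5 gives the stated bound.

*Decentralized lower bound.* Let $\psi_i=\lambda^{i-1}$. Direct substitution gives $(B\psi)_i=0$ for $1<i<n$. Choose $\hat v=0$ and $t_i=\min(i-1,n-i)$. For $k=\lceil n/2\rceil$, the time $t_k=k-1$ is the largest of the $t_i$, and

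$$t_k\ge n/4,\qquad\psi_k\ge1-(k-1)/n\ge1/2.$$

Apply Lemma 4 with $v^*=-\ell\psi$ on $[0,t_k]$ and $v^*=-\ell\mathbf 1$ afterwards. For $1<i<n$ and $t\le t_i$, the inequalities $t_{i\pm1}\ge t_i-1$ give

$$|e_i(t)|=\Big|\int_0^t(\lambda v_{i-1}+\omega v_{i+1})\Big|\le2(t-t_i+1)_+ .$$

Since $t_1=t_n=0$, the right-hand side of (11) is at most $Rn$.

For the left-hand side, put $U(t)=\int_0^t(v-v^*)$ and factor $B=(I-\omega S^\top)(I-\lambda S)$. Every element of

$$(I-\lambda S)^{-1}=\frac1{1-\lambda^n}\sum_{j=0}^{n-1}\lambda^jS^j$$

lies in $[0,2]$, because $\lambda^n\le1/2$. Consequently

$$\|e\|_1=\|BU\|_1\ge(1-\omega)\|(I-\lambda S)U\|_1\ge\frac{1-\omega}{2}|U_k| .$$

We have $U_k(t_k)=\ell\psi_kt_k\ge\ell n/8$, and $\dot U_k\ge-\varepsilon$ after $t_k$. Hence (11) yields

$$Rn\ge\int_{t_k}^T\|e\|_1dt\ge\frac{1-\omega}2\cdot\frac{(\ell n/8)^2}{2\varepsilon}=\frac{(1-\omega)\ell^2n^2}{256\,\varepsilon}.\qquad\blacksquare$$

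## 8 Conclusions

We compared decentralized anti-windup PI-control of linear M-matrix networks with a clairvoyant planner who has slightly less capacity. At high gain, the PI-controller attains the best worst-case order available to decentralized control, jointly in $\kappa$, $\Lambda$ and $\varepsilon\le1/4$. On reciprocal networks with equal time constants, its ratio is within one of the best centralized ratio. On asymmetric rings, decentralization loses an unbounded factor, although it loses nothing at equilibrium.

The lower bounds use fast disturbances with short, large peaks, so smaller ratios may be possible under a rate limit on $w$. Other open questions are the ratio for nonlinear hydraulic couplings, the effect of actuator lags that limit the usable gain, and the exact growth of $R_{\rm cen}$ on the ring.

## References

[1] F. Agner, J. Hansson, P. Kergus, A. Rantzer, S. Tarbouriech, L. Zaccarian, Decentralized PI-control and anti-windup in resource sharing networks, arXiv:2311.00433 (2023).

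[2] F. Agner, A. Rantzer, On PI-control in capacity-limited networks, arXiv:2411.14077 (2024).

[3] F. Agner, P. Kergus, A. Rantzer, S. Tarbouriech, L. Zaccarian, Anti-windup coordination strategy around a fair equilibrium in resource sharing networks, arXiv:2304.00915 (2023).

[4] D. Bauso, F. Blanchini, L. Giarré, R. Pesenti, The linear saturated decentralized strategy for constrained flow control is asymptotically optimal, Automatica 49 (2013).

[5] A. Rantzer, C. Lidström, R. Pates, Structure preserving H-infinity optimal PI control, arXiv:1612.07824 (2016).

[6] G. Goel, B. Hassibi, Competitive control, IEEE Transactions on Automatic Control 68 (2023).

[7] Y. Lin, J. Gan, G. Qu, Y. Kanoria, A. Wierman, Decentralized online convex optimization in networked systems, arXiv:2207.05950 (2022).

[8] B. Kalyanasundaram, K. Pruhs, Speed is as powerful as clairvoyance, Journal of the ACM 47 (2000).

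[9] B. Feldkord, F. Meyer auf der Heide, The mobile server problem, arXiv:1904.05220 (2019).

[10] R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.

[11] P. Dupuis, R. J. Williams, Lyapunov functions for semimartingale reflecting Brownian motions, Annals of Probability 22 (1994).

[12] A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.

[13] P. Seiler, A. Pant, K. Hedrick, Disturbance propagation in vehicle strings, IEEE Transactions on Automatic Control 49 (2004).

## Appendix

**Proof of Lemma 3.** We omit the index $i$. If $y>0$, then $u<-1$ and $v=-1$. If $y<0$, then $v=1$. Thus $v\in-\operatorname{Sign}(y)$.

Put $\zeta=-rz$. Then $px=\zeta-u$ and $u=v-py$, so (2) becomes

$$\dot\zeta=c\,(u-\zeta-ps\operatorname{dz}(u))=c\,(v-\theta py-\zeta).$$

By linearity, $\zeta=\bar v-pq$, where $q$ is as in the lemma and $\dot{\bar v}=c(v-\bar v)$ with $\bar v(0)=\zeta(0)$. Since $|\zeta(0)|\le1$ and $|v|\le1$, we have $|\bar v|\le1$. It follows that $x=y-q+\rho$ with $\rho=(\bar v-v)/p$, which is continuous and bounded in magnitude by $2/p$.

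Finally, $q$ is the convolution of $\theta y$ with the kernel $c\exp(-ct)$, whose integral is one. Hence $\|q\|_T\le\theta\|y\|_T$. $\blacksquare$

**Proof of Lemma 5.** The shift $S$ has an orthonormal eigenbasis with eigenvalues of the form $\exp(\mathrm i\varphi)$. In this basis, $B$ has the eigenvalues

$$b(\varphi)=\big(1-\lambda\exp(\mathrm i\varphi)\big)\big(1-\omega\exp(-\mathrm i\varphi)\big)\neq0.$$

Expanding the logarithm gives $b=|b|\exp(\mathrm i\vartheta)$ for all real $\varphi$, where

$$\vartheta(\varphi)=-\sum_{k\ge1}\frac{\lambda^k-\omega^k}{k}\sin k\varphi .$$

Write $\exp(-\mathrm i\vartheta)=\sum_{k\in\mathbb Z}h_k\exp(\mathrm ik\varphi)$. The coefficients are real because $\vartheta$ is odd, and $|h_0|\le1$.

We have $\vartheta'=(P_\omega-P_\lambda)/2$, where the Poisson kernel $P_r=1+2\sum_{k\ge1}r^k\cos k\varphi$ is positive and has mean one. The mean of $|\vartheta'|$ is thus at most one, so $|kh_k|\le1$. Parseval's identity gives

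$$\sum_kk^2h_k^2=\frac12\sum_{k\ge1}(\lambda^k-\omega^k)^2\le\frac n2 .$$

Applying the Cauchy–Schwarz inequality to the terms with $|k|>n$, we obtain

$$\sum_k|h_k|\le1+2\sum_{k=1}^n\frac1k+\sqrt{\frac2n}\sqrt{\frac n2}\le4+2\ln n .$$

Define $H=\sum_kh_kS^k$. In the same eigenbasis, $H$ has eigenvalues $\exp(-\mathrm i\vartheta)$ and $HB$ has eigenvalues $|b|>0$. Both matrices are real, so $H^{-1}=H^\top$ and $HB$ is symmetric positive definite. Each power of $S$ has induced 1-norm one, which gives the bounds on $\|H\|_1$ and $\|H^{-1}\|_1$. $\blacksquare$
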